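# Networks with Independent Edge Failures Disconnect along Cuts of Almost Logarithmic Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how an undirected network becomes disconnected when its edges fail independently. Give an edge with failure probability $q$ the weight $\ln(1/q)$. For a network with $n$ nodes and disconnection probability $U>0$, let $\Lambda=1+\ln(n/U)$. We prove that, conditional on disconnection, with probability at least $1-\beta$ there is a failed cut of weight at most $2^{O(\log^*\Lambda)}\Lambda\ln^{O(1)}(2/\beta)$. The result holds for every graph and all failure probabilities. For fixed $\beta$ it is optimal up to the factor $2^{O(\log^*\Lambda)}$. It carries Karger's principle that only small cuts matter from very reliable networks to the constant risk levels used in chance-constrained design, and it has no analogue for $s$-$t$ connectivity. It also implies that no graph has a connectivity threshold sharper than that of the complete graph, up to the same factor. When failure probabilities are at most $1/2$, we obtain a deterministic scenario formulation of reliable network design. For any fixed additive error in the risk, it has $|E|^{O(1)}n^{(\ln\ln n)^{1+o(1)}}$ scenarios.

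## 1 Introduction

We study the cuts that are responsible for the failure of a network. Our motivation is the chance-constrained design model of Song and Luedtke [15], which asks for a cheapest set of edges that remains connected with probability at least $1-\epsilon$. Their formulations range over exponentially many cuts, and they replace the failure distribution by a random sample of scenarios. This raises a structural question: which cuts does the chance constraint actually depend on?

With arbitrarily dependent failures, any cut can matter. We answer the question for full connectivity under independent failures. Suppose, for example, that each edge fails with probability $1/2$ and that the network is disconnected with probability $0.05$. Our main theorem says that in 99% of the disconnected outcomes, some cut with at most $2^{O(\log^* n)}\ln n$ edges has failed completely. Here $\log^*$ is the iterated logarithm, and nothing is assumed about the graph.

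The closest earlier result is due to Karger [10]. If a minimum cut fails with probability at most $n^{-2-c}$ for a constant $c>0$, then nearly all failures occur at cuts within a constant factor of the minimum. The proof is a union bound based on cut counting. Harris and Srinivasan [7] sharpen this analysis, and remark that outside this regime it is unclear how to restrict attention to small cuts. Karger [11] later showed that the expected number of failed cuts approximates the unreliability below a threshold at which the unreliability is $n^{-O(1/\log\log n)}$; see also [3]. These results do not cover constant risk tolerances. Margulis [13] showed that connectivity has a sharp threshold in highly connected graphs. Our theorem gives a nearly optimal limit on how sharp that threshold can be.

Two examples show what can be expected. In a star whose edges fail with probability $\epsilon/n$, the unreliability has order $\epsilon$ and every cut has weight at least $\ln(n/\epsilon)$. So the logarithm is necessary. Next take a self-dual rectangle of the square grid, merge its left side into $s$ and its right side into $t$, and let edges fail with probability $1/2$. Then $s$ is separated from $t$ with probability $1/2$, yet every $s$-$t$ cut has $\Omega(\sqrt n)$ edges. So the two connectivity requirements of [15] behave very differently.

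The proof shows that slightly weakening a network cannot greatly increase its expected number of components. If it did, typical components would have heavy boundaries. Such a boundary contains three edges whose failed cuts overlap in a particular pattern, and an inequality for the Ising model excludes that pattern. Several tools are borrowed. The inequality is a probabilistic form of a three-cut inequality used for near-minimum cuts [1] and for holographic entropy [9], and we prove it with the change of variables of Ellis and Monroe [5]. We also use edge strengths [2] and the double-sampling argument for $\varepsilon$-nets [8].

**Outline.** Section 2 states the main results and develops two tools. Section 3 proves the main results. Section 4 gives the scenario formulation.

## 2 Fully connected networks with independent failures

Let $G=(V,E)$ be an undirected multigraph with $n$ nodes. Edge $e$ fails independently with probability $q_e$ and has weight $w_e=\ln(1/q_e)$. Edges with $q_e=0$ may be contracted, so we take all weights to be finite. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. If $\emptyset\ne S\ne V$ and all these edges fail, we call $\delta(S)$ a *failed cut*. Let $U=U(w)$ be the probability that the network is disconnected.

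**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose edges fail independently and $U>0$. Let $\Lambda=1+\ln(n/U)$ and $0<\beta\le1/2$. Conditional on disconnection, with probability at least $1-\beta$ there is a failed cut of weight at most*
$$b=C^{1+\log^*\Lambda}\,\Lambda\,\ln^C(2/\beta).$$

It is convenient to give each edge a Poisson number of surviving copies, with mean $w_e$. Adding weights then corresponds to adding independent copies. A failed cut of weight at most $b$ remains failed after adding $sw$ with probability at least $\exp(-sb)$. This gives the following consequence.

**Corollary 2.** *In the setting of Theorem 1, $U((1+s)w)\ge(1-\beta)\exp(-sb)\,U(w)$ for all $s\ge0$. In particular, reducing the unreliability from $3/4$ to $1/4$ requires $s\ge2^{-O(\log^*n)}/\ln n$.*

For the complete graph with equal weights, $s=O(1/\ln n)$ suffices.

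Let $\kappa$ be the number of components of the surviving graph, and put $g=g(w)=\mathbb E\kappa\ge1$. We derive Theorem 1 from the following bound. Throughout, $\Lambda_0$ is a sufficiently large absolute constant.

**Theorem 3.** *There is an absolute constant $K$ with the following property. If $\Lambda\ge\max\{\Lambda_0,1+\ln n\}$, $(\ln\Lambda)^4\le L\le\Lambda$, and $g(w)\le\exp(L)$, then*
$$g\big((1-L/\Lambda)w\big)\le\exp(KL).$$

### 2.1 Counting components

Let $X$ be the set of edges joining different components, and let $\rho_e=\mathbb P(e\in X)$. Then $\partial g/\partial w_e=-\rho_e$. Let $\lambda(C)$ be the probability that the node set $C$ is a component. Write $w(C,C')$ for the weight between disjoint sets $C$ and $C'$. For disjoint $C_1,\dots,C_j$,
$$\mathbb P(C_1,\dots,C_j\text{ are components})=\exp\Big(\sum_{i<l}w(C_i,C_l)\Big)\prod_i\lambda(C_i).\tag{1}$$

**Lemma 4.** *Let $a\ge0$ and $y(s)=\ln g(w-sa)$. While $w-sa\ge0$, the ratio $(y(s)-y(0))/\sqrt s$ is nondecreasing. In particular, if $\Lambda\ge1+\ln n$, then*
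$$g((1-\Lambda^{-2})w)\le3g(w),\qquad \mathbb E\,w(X)\le2\Lambda^2g(w).\tag{2}$$

*Proof.* A component $C$ at weights $w-sa$ remains a component after adding $sa$ with probability $\exp(-s\,a(\delta(C)))$. At weights $w-sa$, the $\lambda$-weighted average of $a(\delta(C))$ is $2y'(s)$. Jensen's inequality gives $y(s)-y(0)\le2sy'(s)$, which is the first claim.

Take $a=w$ and use $y(1)-y(0)\le\ln n$ to get the first part of (2). The second part follows because $g(w-sa)$ is convex in $s$. □

**Lemma 5.** *If $\Lambda\ge\max\{\Lambda_0,1+\ln n\}$, then*
$$\text{(a)}\quad\mathbb E\exp(\kappa/\Lambda^7)\le\exp(g),\qquad\qquad\text{(b)}\quad1-U\le2\exp\big(-g/(8\Lambda^2)\big).$$

*Proof.* (a) Let $\theta=\Lambda^{-7}$ and $\Phi(t)=\ln\mathbb E_{tw}\exp(\theta\kappa)$. Since $\theta\le\Phi\le\theta n$, some $t\in[1-\Lambda^{-2},1]$ has $-\Phi'(t)\le\Lambda^3\Phi(t)$. Work at weights $tw$, and let $\mathbb E^*$ denote expectation after tilting by $\exp(\theta\kappa)$. Then
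$$-\Phi'(t)=(1-\exp(-\theta))\,\mathbb E^*w(X),\qquad\Phi(t)\le\theta\,\mathbb E^*\kappa.$$
With $M=4\Lambda^3$ we get $\mathbb E^*w(X)\le(M/2)\mathbb E^*\kappa$. So the event $w(X)\le M\kappa$ contributes at least half of $\mathbb E^*\kappa$.

Let $k\ge50Mg(w)$ and $j=\lfloor k/(2M)\rfloor$. If $\kappa=k$ and $w(X)\le Mk$, then a random set of $j$ components has expected mutual weight at most $j/2$. At least half of these sets therefore have mutual weight at most $j$. By (1) and (2), the expected number of such sets is at most $\exp(j)(3g(w))^j/j!$. Hence
$$\mathbb P(\kappa=k,\ w(X)\le Mk)\le2(17g(w)/k)^j\le2\exp(-k/(4M)).$$
Tilting multiplies this by at most $\exp(\theta k)$. Summing over $k$ gives $\mathbb E^*\kappa=O(M^2g(w))$. Thus $\Phi(1)\le\Phi(t)\le g(w)$.

(b) Wu's inequality [17] states that, for a bounded function $f$ of the Poisson configuration,
$$\operatorname{Ent}(\exp f)\le\mathbb E\Big[\exp(f)\sum_ew_e\,\psi(D_ef)\Big].$$
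Here $D_ef$ is the change caused by adding a copy of $e$, and $\psi(z)=(z-1)\exp(z)+1$.

Take $f=-\theta\kappa$ with $0<\theta\le1$. The sum is at most $\theta^2w(X)$. Since $f$ is increasing and $w(X)$ is decreasing, Harris's inequality and (2) bound the right side by $2\theta^2\Lambda^2g\,\mathbb E\exp f$. Equivalently, the derivative of $\theta^{-1}\ln\mathbb E\exp(-\theta\kappa)$ is at most $2\Lambda^2g$. Integration gives
$$\ln\mathbb E\exp(-\theta\kappa)\le-\theta g+2\theta^2\Lambda^2g.$$
Now set $\theta=1/(4\Lambda^2)$. □

### 2.2 An inequality for three cuts

Fix a root $o\in V$. The Ising measure on sets $S\subseteq V\setminus\{o\}$ is
$$\mu(S)=\frac{\exp(-w(\delta(S)))}{Z},\qquad Z=\sum_S\exp(-w(\delta(S)))=\mathbb E\,2^{\kappa-1}.$$
Let $\pi_e=\mu(e\in\delta(S))$. We use three standard facts; see [6].

- **Comparison.** For disjoint $Y,Y'\subseteq V\setminus\{o\}$,
$$\mu(Y\subseteq S,\ Y'\cap S=\emptyset)\ge2^{-|Y|-|Y'|}\,\mathbb P(\text{no path joins }Y\text{ to }Y'\cup\{o\}).\tag{3}$$
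Also, $\rho_e\le2\pi_e$. Both statements follow from the random-cluster representation, whose random subgraph is stochastically dominated by the surviving graph.
- **Griffiths' inequality.** The probability $\mu(v\in S)$ is nonincreasing in every weight.
- **The FKG inequality.** Increasing events of $S$ are positively correlated, even after conditioning on the membership of some nodes.

**Lemma 6.** *If $T\subseteq V\setminus\{o\}$ contains distinct nodes $v_1,v_2,v_3$, then*
$$\mu(T\cap S=\emptyset)\prod_{i=1}^3\mu(T\setminus S=\{v_i\})\le\mu(T\subseteq S)\prod_{i=1}^3\mu(T\cap S=\{v_i\}).$$

*Proof.* Represent $S$ as the set of nodes whose spin differs from that of $o$. Four independent copies give each node a vector $\sigma_v\in\{\pm1\}^4$, with joint weight proportional to
$$\prod_{e=\{u,v\}}\exp\big(w_e\langle\sigma_u,\sigma_v\rangle/2\big).$$
Use the orthonormal basis
$$b_0=-\tfrac12(1,1,1,1),\quad b_1=\tfrac12(1,1,-1,-1),\quad b_2=\tfrac12(1,-1,1,-1),\quad b_3=\tfrac12(1,-1,-1,1).$$
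Eight of the sixteen spin vectors are $\pm2b_i$. In the new coordinates, the other eight form the group of sign vectors with product $1$. Every monomial in these coordinates therefore has a nonnegative sum over the sixteen vectors.

Expand the exponentials and sum over the nodes outside $T\cup\{o\}$. The result is a power series with nonnegative coefficients in the coordinates of the remaining vectors. Set $\sigma_{v_i}=2b_i$, and set $\sigma_v=(1,-1,-1,-1)=b_0+b_1+b_2+b_3$ for the other nodes of $T$. All these coordinates are nonnegative. So the value at $\sigma_o=-2b_0$ is at most the value at $\sigma_o=2b_0$. Up to a common factor, these two values are the two sides of the inequality. □

## 3 Small failed cuts

### 3.1 Components with heavy boundaries

Given a cyclic order of $V$, a *step* is a pair of consecutive nodes. It is a *boundary step* of $C$ if exactly one of its nodes lies in $C$. The next proposition is the core of the proof.

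**Proposition 7.** *Fix $D\ge1$ and let $\Lambda$ be sufficiently large in terms of $D$. Let $(\ln\Lambda)^4\le L\le k$ and $\alpha=\lceil D\ln\Lambda\rceil$. No rooted network has a cyclic order, an edge set $E'$, and a family $\mathcal H$ of subsets of $V\setminus\{o\}$ satisfying all of the following.*

*(a) $\mu(v\in S)\le\exp(-L)$ for every node $v$.*

*(b) $\sum_ew_e\rho_e\le\Lambda^2g$ and $\sum_ew_e\pi_e\le\Lambda\exp(0.01L)\,g$.*

*(c) Every $C\in\mathcal H$ has at most $\alpha$ boundary steps, $w(\delta(C))\le\Lambda^2$, and $w(\delta(C)\cap E')\ge3000k$.*

*(d) $w(E')\le\exp(6k)$ and $k\,\lambda(\mathcal H)\ge g$.*

*Proof.* Suppose these objects exist. Terms written $o(1)$ tend to zero uniformly as $\Lambda\to\infty$. Put $\eta=\exp(-0.01L/\alpha)$.

An *arc* is an edge with an orientation. Arc $(u,v)$ *leaves* $C$ if $u\in C$ and $v\notin C$. Let $\mathcal H_e$ consist of the members of $\mathcal H$ that arc $e$ leaves, and put $p_e=\lambda(\mathcal H_e)$. Let $\lambda'(C)$ be the probability that $C$ is the union of two components with mutual weight at least $1$. By (b), $\sum_C\lambda'(C)\le\Lambda^2g$.

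**Step 1: Sampling three arcs.** Choose $C\in\mathcal H$ with probability proportional to $\lambda(C)\,w(\delta(C)\cap E')$. Then independently choose three arcs $e_1,e_2,e_3$ of $E'$ leaving $C$, each with probability proportional to its weight. The three arcs are exchangeable. The probability that $e_1=e$ is proportional to $w_ep_e$, with normalizing constant at least $g$. Given $e_1=e$, the set $C$ has distribution $\lambda/p_e$ on $\mathcal H_e$.

Call $e$ *good* if
$$p_e\ge\exp(-7k),\qquad\pi_e\le\exp(0.02L)\,p_e,\qquad\lambda'(\mathcal H_e)\le\Lambda^5p_e.\tag{4}$$
By (b)–(d), the sums of $w_ep_e$ over arcs of $E'$ violating these conditions are at most $2\exp(-k)$, $2\Lambda\exp(-0.01L)g$, and $g/\Lambda$, respectively. So each $e_i$ is good with probability $1-o(1)$.

In Steps 2 and 3 we condition on a good arc $e_1=e=(u,v)$. Define the measure
$$\nu_e=(\lambda+\Lambda^{-5}\lambda')/p_e\quad\text{on }\mathcal H_e.$$
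It dominates the conditional distribution of $C$ and has total mass at most $2$. For a node $x$ and an arc $f$, put
$$m_e(x)=\nu_e(x\in C),\qquad r_e(f)=\nu_e(f\text{ leaves }C).$$
Then $m_e(u)\ge1$, $m_e(o)=0$, and
$$\sum_fw_fr_e(f)\le2\Lambda^2.\tag{5}$$

**Step 2: With probability at least $0.99$, every $x\in C$ has $m_e(x)\ge\eta$.** For $j\ge1$, let $V_j=\{x:2^{-j-1}<m_e(x)\le2^{-j}\}$. We first show that
$$\sum_j\nu_e(C\cap V_j\ne\emptyset)\le30\alpha.\tag{6}$$
Let $s_i$ be the $\nu_e$-measure of the sets for which step $i$ is a boundary step. Then $\sum_is_i\le2\alpha$, and $m_e$ changes by at most $s_i$ across step $i$.

Consider the maximal runs of consecutive nodes on which $m_e$ lies in $I_j=(2^{-j-2},2^{-j+1}]$, and keep those that meet $V_j$. The measure of the sets meeting such a run is at most $2^{-j}$ plus the sum of $s_i$ over its internal steps. Each positive number lies in at most three intervals $I_j$, so the internal steps contribute at most $6\alpha$ in total.

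Now clip $m_e$ to the closure of $I_j$. From the node preceding a run to a node of $V_j$ in that run, the clipped function changes by at least $2^{-j-2}$. These stretches use disjoint steps for different runs. The total variations of all the clipped functions sum to at most $6\alpha$. So the terms $2^{-j}$ contribute at most $24\alpha$, which proves (6).

Take $10^4\alpha$ consecutive blocks, each containing $\lceil10\log_2\Lambda\rceil$ indices $j$. Applying (6) to the best block gives a number $\theta$ with $\Lambda^{-O(\alpha)}\le\theta\le1/2$ such that, with probability at least $0.997$,
$$C\text{ has no node }x\text{ with }\theta\Lambda^{-10}<m_e(x)\le\theta.\tag{7}$$
Since $L\ge(\ln\Lambda)^4$, we have $\theta\ge\eta$.

Let $\Delta$ be the set of arcs $(x,x')$ with $m_e(x)>\theta$ and $m_e(x')\le\theta\Lambda^{-10}$. Each $f\in\Delta$ has $r_e(f)\ge\theta/2$, so (5) gives $w(\Delta)\le4\Lambda^2/\theta$.

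View $C$ as the component of $u$, conditioned to lie in $\mathcal H_e$. If (7) holds and $C$ contains a node with $m_e\le\theta$, then $C$ contains a surviving arc of $\Delta$. Fix $f=(x,x')\in\Delta$. This arc survives with probability at most $w_f$. We bound the probability that, after adding $f$ to an unconditioned configuration, the component of $u$ lies in $\mathcal H_e$ and contains $f$. There are two cases.

- Before the addition, this set was one component, or two components with mutual weight at least $1$. This has probability at most $\Lambda^5p_em_e(x')\le p_e\theta\Lambda^{-5}$.
- It consisted of two components $C_1\ni u$ and $C_2$ with mutual weight less than $1$. Then $e$ leaves $C_1$ and $f\in\delta(C_2)$. By (1), the probability is at most $3\rho_e\cdot2\rho_f$. By (a) and (4), this is at most $48p_e\exp(-0.98L)$.

The conditional probability that $C$ contains a surviving arc of $\Delta$ is therefore at most
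$$\frac{4\Lambda^2}{\theta}\Big(\theta\Lambda^{-5}+48\exp(-0.98L)\Big)=o(1).$$

**Step 3: With probability at least $0.99-o(1)$, we have $r_e(e_2)<\eta/2$.** Let $\Gamma$ be the set of edges having an orientation $f$ with $r_e(f)\ge\eta/2$. By (5), $w(\Gamma)\le4\Lambda^2/\eta$. Let $\mathcal E$ be the event that some $C\in\mathcal H$ has a failed boundary with $w(\delta(C)\cap\Gamma)\ge30k$.

Draw a second, independent Poisson configuration. Given $\mathcal E$ and a witnessing set $C$, it has at least $15k$ copies in $\delta(C)\cap\Gamma$ with probability at least $1/2$.

Condition now on the union of the two configurations on $\Gamma$, and let $N$ be its number of copies. Each copy belongs to the first or the second configuration according to a fair coin. Sets that avoid $o$ and have at most $\alpha$ boundary steps induce at most $(2N+1)^\alpha$ patterns on the endpoints of these copies. Hence
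$$\mathbb P(\mathcal E)\le2\cdot2^{-15k}\,\mathbb E(2N+1)^\alpha.$$
A Poisson variable satisfies $\|N\|_\alpha\le\mathbb EN+\alpha$. So the expectation is at most $(\Lambda^3/\eta)^\alpha\le\exp(L)$, and $\mathbb P(\mathcal E)\le\exp(-8k)=o(p_e)$.

Thus $w(\delta(C)\cap\Gamma)<30k$ with conditional probability $1-o(1)$. In that case (c) shows that $e_2$ lies in $\Gamma$ with probability at most $0.01$.

**Step 4: The contradiction.** Apply Steps 2 and 3 to all six ordered pairs. There are good arcs $e_i=(u_i,v_i)$, $i=1,2,3$, such that for all $i\ne j$,
$$\nu_{e_i}(u_j,v_j\in C)=m_{e_i}(u_j)-r_{e_i}(e_j)\ge\eta/2.$$
In particular, the $v_i$ are distinct from each other, from $o$, and from all the $u_j$.

In a single configuration, at most one member of $\mathcal H_{e_i}$ is counted by $\lambda$. At most $\Lambda^2+1$ members are counted by $\lambda'$. Indeed, each is the union of the component of $u_i$ with a partner, and every other partner adds at least $1$ to its boundary weight. The total count, with weights $1$ and $\Lambda^{-5}$, is therefore at most $2$. It follows that $\{u_i,u_j,v_j\}$ is disconnected from $\{v_i,o\}$ with probability at least $\eta p_{e_i}/4$. By (3),
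$$\mu(u_i,u_j,v_j\in S,\ v_i\notin S)\ge\eta p_{e_i}/64.$$

Let $T$ be the set of endpoints of the three arcs. Apply the FKG inequality conditional on $\{u_i\in S,\ v_i\notin S\}$, an event of probability at most $\pi_{e_i}$. Using (4), we obtain
$$\mu(T\setminus S=\{v_i\})\ge\frac{(\eta p_{e_i}/64)^2}{\pi_{e_i}}\ge\exp(-0.07L)\,\pi_{e_i}.$$
On the other hand, $\mu(T\cap S=\{v_i\})\le\pi_{e_i}$. Lemma 6 and (a) now give
$$(1-6\exp(-L))\exp(-0.21L)\le\exp(-L),$$
which is false. □

### 3.2 Growth of the number of components

To apply Proposition 7, we arrange condition (a) by merging a limited number of nodes into the root.

We use the following facts of Benczúr and Karger [2]. The *$k$-strong components* are the maximal node sets inducing subgraphs with minimum cut at least $k$, singletons included. They partition $V$; let $N_k$ be their number. The *strength* of an edge is the largest $k$ for which it lies inside such a component. Then:

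- The edges of strength less than $k$ have total weight at most $kN_k$.
- If a cut splits a $k$-strong component, then the sum of weight divided by strength, over its edges of strength at least $k$, is at least $1$.

By the first fact, the average boundary weight of a $k$-strong component is at most $2k$. Counting those whose boundaries fail, Jensen's inequality gives
$$N_k\le\exp(2k)\,g(w).\tag{8}$$

*Proof of Theorem 3.* Combine parallel edges and discard edges of weight zero. Call a number $\Lambda/2^i$, with $i\ge0$, a *scale*. Let $k_e$ be the largest scale not exceeding the strength of $e$. Put
$$J=\lceil2\ln\Lambda\rceil,\qquad a_e=\frac{w_e}{\min\{Jk_e,\Lambda\}},\qquad w^s=\max\{w-sa,0\}.$$
Note that $w\le\Lambda a$, so $w^s\le(1-s/\Lambda)w$ for $s\le\Lambda$.

Set $K_0=18006$ and $K_1=2K_0+8$. We prove that, for every scale $L$ with $L\ge(\ln\Lambda)^4$ and $g(w)\le\exp(L)$,
$$g(w^L)\le\exp(K_1L)\quad\Longrightarrow\quad g(w^{L/2})\le\exp(K_1L/2).\tag{9}$$
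The premise holds at $L=\Lambda$ because $g\le n$. Downward induction, after rounding the given $L$ up to a scale, then proves the theorem with $K=2K_1$.

**Step 1: Removing weak edges.** Fix $L$ and assume the premise of (9). Choose one node from each $L$-strong component and merge these nodes into a root $o$. Delete the edges with $k_e<L$, and keep any new parallel edges distinct. By (8), these operations change each $g(w^s)$ by at most $\exp(4L)$. In the new network, every cut has $a$-weight at least $1/J$, and $w^s=w-sa$ for $0\le s\le L$.

For a node set $P$, merge $P$ into the root as well. Let $g_P(s)$ and $F_P(s)$ be the resulting values of $g$ and $\ln Z$ at weights $w^s$. For every $P$,
$$g_P(0)\le\exp(5L),\qquad g_P(L)\le\exp(2K_1L).$$
Let $M=(400K_1)^2$ and $\tau=L/(2M)$. We claim that
$$F_P(s+\tau)\le g_P(s+2\tau)\le\exp(0.01L)\,g_P(s)\qquad(0\le s\le L/2).\tag{10}$$
The second inequality follows from Lemma 4, applied on an interval of length $L/2$ starting at $s$.

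For the first, start at weights $w^{s+2\tau}$ with $\kappa_0$ components, and add $\tau a$ continuously. While there are $j\ge2$ components, mergers occur at rate at least $j/(2J)$. So the final value of $\kappa-1$ is dominated by a binomial variable with $\kappa_0-1$ trials and success probability $\exp(-\tau/(2J))\le\Lambda^{-7}$. Thus $\mathbb E2^{\kappa-1}\le\mathbb E\exp(\kappa_0/\Lambda^7)$, and Lemma 5(a) applies.

**Step 2: If $s\le L/2$ and $\mu(v\in S)\le\exp(-L)$ for all $v$ at $(P,s)$, then $g_P(s)\le\exp(K_0L)$.** For $s\le\tau$ this follows from (10). Otherwise, (10) gives $s'\in[s-\tau,s]$ at which $(\ln g_P)'\le M$. Work at $(P,s')$, with weights $\bar w$ and $\bar g=g_P(s')$. We have $w/2\le\bar w\le w$.

Suppose the claim fails. Then $\bar g\ge4\exp(18005L)$ by (10). We verify the conditions of Proposition 7.

Condition (a) follows from Griffiths' inequality. By the choice of $s'$, we have $\sum_ea_e\rho_e\le M\bar g$. Since $F_P$ is convex and nonnegative,
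$$\sum_ea_e\pi_e=F_P'(s')\le F_P(s'+\tau)/\tau\le\exp(0.01L)\,\bar g.$$
As $\bar w\le\Lambda a$, these two bounds give (b).

Each of the following families has $\lambda$-measure at most $\bar g/4$.

- The sets containing $o$, whose measure is $1$.
- The sets with $a(\delta(C))>8M$, by Markov's inequality.
- The sets with $a(\delta(C))\le18000$. Such a component remains a component after adding $s'a$ with probability at least $\exp(-18000L)$, while $g_P(0)\le\exp(5L)$.

The remaining sets have measure at least $\bar g/4$.

Let $E_k=\{e:k_e=k\}$. There are at most $J$ scales $k\ge L$, and
$$\sum_k\frac{k}{\min\{Jk,\Lambda\}}\le\sum_k\Big(\frac1J+\frac k\Lambda\Big)\le3.$$
Hence every remaining set has $\bar w(\delta(C)\cap E_k)\ge3000k$ for some scale $k\ge L$. Fix a scale that works for a fraction at least $1/J$ of their measure.

The capacities $2Ja$ have minimum cut at least $2$. By the Tutte–Nash-Williams theorem [14, 16], there is a random spanning tree containing each edge $e$ with probability at most $2Ja_e$. Each of our sets is crossed by at most $32JM$ tree edges with probability at least $1/2$. Choose a tree for which this holds for at least half of their measure, and let $\mathcal H$ consist of those sets.

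In a depth-first order of the tree, each member of $\mathcal H$ has at most $64JM$ boundary steps. Also $\bar w(\delta(C))\le8M\Lambda\le\Lambda^2$ and $\lambda(\mathcal H)\ge\bar g/(8J)\ge\bar g/k$.

Let $E'$ consist of the edges of $E_k$ that lie in the boundary of some member of $\mathcal H$. If $k<\Lambda$, then (8) gives $\bar w(E')\le2kN_{2k}\le\exp(6k)$. If $k=\Lambda$, then $\bar w(E')\le n^2\Lambda^2\le\exp(6k)$. So (c) and (d) hold with an absolute constant $D$, contradicting Proposition 7.

**Step 3: Choosing $P$.** Start with $P=\emptyset$ and visit the times $s=0,\tau,\dots,M\tau=L/2$. At each time, repeatedly add to $P$ a node with $\mu(v\in S)>\exp(-L)$, until none remains. Adding $v$ multiplies $Z$ by $1-\mu(v\in S)$, so it decreases $F_P(s)$ by at least $\exp(-L)$.

By (10) and Step 2, we have $F_P(s)\le\exp((K_0+1)L)$ on arrival at each time. So at most $\exp((K_0+2)L)$ nodes are added at that time. Merging $P$ into the root lowers the number of components by at most $|P|$. For the original network we conclude that
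$$g(w^{L/2})\le\exp(4L)+(M+1)\exp((K_0+2)L)+\exp(K_0L)\le\exp(K_1L/2).$$
This proves (9). □

### 3.3 From components to cuts

Call an outcome *$b$-bad* if it is disconnected but has no failed cut of weight at most $b$. For $d\ge1$, let $B(\Lambda,d)$ be the least $b\ge0$ such that every network with $1+\ln n\le\Lambda$ has a $b$-bad outcome with probability at most $\exp(-d)$.

**Proposition 8.** $B(\Lambda,d)\le2^{O(1+\log^*\Lambda)}\,\Lambda\,d^{O(1)}$.

*Proof.* We may assume $\Lambda\ge\Lambda_0$. Put $\beta=\exp(-d)$.

It suffices to bound the probability of a bad outcome by $\beta/2$ for networks with $1-U\ge\beta/2$. Indeed, a less reliable network either has a cut of weight zero, or can be scaled up to reliability exactly $\beta/2$. The scaled network then has a failed cut of weight at most $b$ with probability at least $1-\beta$. Under the monotone coupling, that cut also fails in the original network, where its weight is smaller.

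So assume $1-U\ge\beta/2$. Lemma 5(b) gives $g\le8\Lambda^2(d+2)$. We derive two bounds.

First, expose the weights $(1-\Lambda^{-2})w$. By (2) and Lemma 5(a), with probability at least $1-\beta/4$ there are at most $k=\Lambda^7(3g+d+2)$ components. Add the remaining weights continuously. If $w(X)>4\Lambda^2k$ at the end, then mergers occurred at rate at least $4\Lambda^2k$ for time $\Lambda^{-2}$, yet fewer than $k$ occurred. This has probability at most $\mathbb P(\operatorname{Poisson}(4k)<k)\le\beta/4$. Every failed cut lies in $X$, so
$$B(\Lambda,d)\le(\Lambda+d)^{O(1)}.\tag{11}$$

Second, let $L=(\ln\Lambda)^4+d$ and suppose $L\le\Lambda$. Then $g\le\exp(L)$. Expose $(1-L/\Lambda)w$ and contract the components. By Theorem 3 and Markov's inequality, with probability at least $1-\beta/4$ the resulting number $n'$ of nodes satisfies $1+\ln n'\le(K+2)L$. The unexposed weights are $(L/\Lambda)w$. Applying the definition of $B$ to the contracted network gives
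$$\frac{B(\Lambda,d)}{\Lambda}\le(K+2)\,\frac{B(\Lambda',d+2)}{\Lambda'},\qquad\Lambda'=(K+2)L.\tag{12}$$

Iterate (12) while $\Lambda\ge\max\{\Lambda_0,4(K+2)d\}$. Each iteration either gives $\Lambda'\le2(K+2)(\ln\Lambda)^4$ or is the last. There are therefore $O(\log^*\Lambda)$ iterations. At the end both parameters are $O(d+\log^*\Lambda)$, in terms of their original values, and (11) completes the proof. □

*Proof of Theorem 1.* Join $M=\lfloor1/U\rfloor$ independent copies of the network at one node. The result has at most $n/U$ nodes. Let $r$ be the probability that one copy is $b$-bad. The joined network is $b$-bad whenever one copy is $b$-bad and all the others are connected. This has probability
$$Mr(1-U)^{M-1}\ge r/(6U).$$
Taking $b=B(\Lambda,\ln(6/\beta))$ gives $r/U\le\beta$. Now apply Proposition 8. □

## 4 A formulation based on explicit scenarios

For $Q\subseteq E$, let $U(Q)$ be the unreliability of $(V,Q)$. The fully connected design problem of [15] is
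$$\min\{c(Q):U(Q)\le\epsilon\}.\tag{13}$$
A random sample of scenarios approximates (13) with high probability [12]. We now construct a larger scenario set whose guarantee is deterministic. Each scenario gives the failed edges small positive capacities, so that only small failed cuts count as violations.

**Theorem 9.** *Suppose edges fail independently with rational probabilities $q_e\le1/2$, and let $0<\beta\le1/2$. One can deterministically construct an integer $W=2^{O(\log^*n)}\ln n\,\ln^{O(1)}(2/\beta)$, a scenario set $N$ with*
$$|N|\le|E|^{O(1)}\,W^{O(W\ln(2/\beta))},$$
*and capacities $h^k\in\{1,\dots,W\}^E$ for $k\in N$, with the following property. For every $Q\subseteq E$, the fraction of scenarios in which $(V,Q)$ has a cut of capacity less than $W$ differs from $U(Q)$ by at most $\beta$. The construction takes time polynomial in $|N|$ and the input size.*

*Proof.* Round each $q_e$ down to a binary fraction $\tilde q_e$ with $\lceil\log_2(4|E|/\beta)\rceil$ digits. This changes each $U(Q)$ by at most $\beta/4$.

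Give each edge a uniform binary fraction of the same length, and let the edge fail if this fraction is less than $\tilde q_e$. For a failed edge, let $\ell_e$ be the first position at which the two fractions differ. Set $h_e=\min\{\ell_e,W\}$ for failed edges and $h_e=W$ for the others. Here
$$W=\lceil8b+2\log_2(4/\beta)\rceil,$$
where $b$ is the upper bound on $B(1+\ln n,\ln(4/\beta))$ from Proposition 8.

Fix $Q$, and let $\mathcal D$ be the event that some cut of $(V,Q)$ has capacity less than $W$. This event implies disconnection. Conversely, outside an event of probability $\beta/4$, disconnection yields a failed cut with $\sum_e\ln(1/\tilde q_e)\le b$. Choose that cut as a function of the failed edges. Given the failed edges, the $\ell_e$ are independent, and
$$\mathbb E[2^{\ell_e/2}\mid e\text{ fails}]\le\tilde q_e^{-1}\sum_{i:\,2^{-i}\le\tilde q_e}2^{-i/2}\le4\tilde q_e^{-1/2}\le\tilde q_e^{-5/2}.$$
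So the chosen cut has capacity at least $W$ with probability at most $\exp(5b/2)\,2^{-W/2}\le\beta/4$. Hence $|\mathbb P(\mathcal D)-U(Q)|\le3\beta/4$.

The event that $e$ fails with $\ell_e=i$ fixes exactly $i$ bits. Thus $\mathcal D$ is described by a formula in disjunctive normal form whose terms have fewer than $W$ literals. De, Etesami, Trevisan and Tulsiani [4] give an explicit generator for $m$ bits, with seed length $O(\log m+W\log W\log(1/\beta'))$, that approximates the acceptance probability of every such formula within $\beta'$. Take $\beta'=\beta/4$ and use one scenario for each seed. The construction does not depend on $Q$. □

This leads to the formulation
$$\begin{aligned}\min\quad&\sum_{e\in E}c_ex_e\\ \text{subject to}\quad&\sum_{k\in N}z_k\ge(1-\epsilon-\beta)|N|,\\ &\sum_{e\in\delta(S)}h_e^kx_e\ge Wz_k,\qquad\emptyset\ne S\subsetneq V,\ k\in N,\\ &x\in\{0,1\}^E,\quad z\in\{0,1\}^N.\end{aligned}\tag{14}$$
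By Theorem 9, every feasible design for (13) is feasible for (14), and every feasible design for (14) has unreliability at most $\epsilon+2\beta$. For fixed $\beta$, we have $|N|\le|E|^{O(1)}n^{(\ln\ln n)^{1+o(1)}}$.

**Separation.** Given a fractional point $(\hat x,\hat z)$, compute a minimum cut with capacities $h_e^k\hat x_e$ for each scenario $k$. Comparing its value with $W\hat z_k$ separates the cut inequalities in (14) exactly.

## 5 Concluding Remarks

We have shown that, under independent edge failures, cuts of almost logarithmic weight account for nearly all disconnections of an undirected network, at every risk level. The constants in the proof are very large, and we do not claim that formulation (14) is competitive in practice.

We have not removed the factor $2^{O(\log^*\Lambda)}$ from Theorem 1. It arises because Theorem 3 requires $L\ge(\ln\Lambda)^4$, so that (12) must be iterated. Extending Theorem 3 to all $L$ above an absolute constant would give the optimal bound $O(\ln(n/U))$ for fixed $\beta$.
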